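# Tight worst-case bounds for the bundle method for maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bundle method of Burachik, Sagastizábal and Svaiter finds a zero of an everywhere defined maximal monotone operator on $\mathbb R^N$, using an oracle that returns one element of each image. We determine, up to constants, the work it needs to meet its own stationarity test at a small accuracy $\delta$. The worst case is taken over all dimensions and all oracles, with fixed bounds on the operator and on the initial distance to a zero. The method needs $\Theta(\delta^{-4})$ serious steps, $\Theta(\delta^{-6})$ null steps and $\Theta(\delta^{-6}\log(1/\delta))$ oracle calls. For subdifferentials each power of $1/\delta$ drops by one. In this worst case its rich bundles are no better than bundles of two elements, and discarding part of them saves a power of $1/\delta$ in null steps. A variant with a modified projection step needs only $\Theta(\delta^{-4})$ steps in all.

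**Keywords:** bundle methods, maximal monotone operators, worst-case complexity, lower bounds, null steps.

**AMS subject classification:** Primary: 65K05; Secondary: 47H05, 90C25, 90C60.

## 1 Introduction and motivation

We study the inclusion

$$0\in T(x),\tag{1}$$

for a maximal monotone operator $T$ that is defined on all of $\mathbb R^N$ and has a nonempty set of zeros $\mathcal S$. Each oracle answer $v\in T(y)$ gives a halfspace

$$H_{y,v}:=\{z:\langle z-y,v\rangle\le0\}\supseteq\mathcal S .$$

The bundle strategy (BS) of Burachik, Sagastizábal and Svaiter [2] projects its iterate onto such halfspaces. To find one, it searches along the shortest convex combination of the stored answers that were obtained near the iterate.

Convergence is proved in [2], without a rate. That paper closes with the hope that its rich bundles will lead to more efficient methods than the two-element bundles of Wolfe [18] and Konnov [9]. We ask what rate can be attached to the convergence theorem, and whether rich bundles improve it.

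The method has its own measure of accuracy. For parameters $R,\tau$ and $\delta=2^{-J}$, it tests whether some convex combination of answers obtained within $R\delta$ of the iterate has norm at most $\tau\delta$. We fix bounds on the operator and on the initial distance, and let the dimension and the oracle be arbitrary. Theorem 4.5 gives the following worst-case counts before the test is met.

| operators | serious steps | null steps | oracle calls |
|---|---|---|---|
| maximal monotone | $\Theta(\delta^{-4})$ | $\Theta(\delta^{-6})$ | $\Theta(\delta^{-6}\log\frac1\delta)$ |
| subdifferentials | $\Theta(\delta^{-3})$ | $\Theta(\delta^{-5})$ | $\Theta(\delta^{-5}\log\frac1\delta)$ |

The main point is the lower bound on null steps. In our example an answer stays in use for about $\delta^{-2}$ iterations, and about $\delta^{-2}$ null steps suffice to build a search direction from nothing. One might therefore expect a bounded number of null steps per iteration on average. However, we arrange that the new answers help only in combination with one old answer, which is about to leave the neighbourhood of the iterate. When it leaves, all the work has to be done again.

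We then examine which part of the cost can be removed. No other choice of convex combination lowers the order of the serious steps (Proposition 4.6). Using suitable *subsets* of the sub-bundles of (BS) saves a power of $1/\delta$ in null steps (Proposition 4.8). If the projection is also modified, $\Theta(\delta^{-4})$ steps of both kinds together are necessary and sufficient for the resulting method (Theorem 4.9).

To our knowledge, no bound of either kind was known for (BS), or for its descendant in [15]. Complexity results for proximal bundle methods [4, 5, 13] rely on function values. Those for the hybrid proximal extragradient method [14] count outer iterations, and Konnov [10] gives estimates for his methods under further growth assumptions. For subdifferentials, the test above is Goldstein stationarity, whose complexity is studied in [11, 12]. Our lower bounds concern the methods named here, and not all algorithms for (1).

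Section 2 recalls (BS) and proves the upper bounds. Section 3 constructs the hard operator. Section 4 follows (BS) on that operator and then treats the modified strategies. Section 5 lists some remaining questions.

## 2 Preliminary results

### 2.1 Notation and assumptions

Balls $B(x,r)$ are closed. An *oracle* is a fixed selection $y\mapsto v(y)\in T(y)$. We fix $R,\tau>0$ and $\sigma\in(0,1)$, and write

$$\rho_j:=R2^{-j},\qquad \tau_j:=\tau2^{-j}.$$

Given $M,D>0$, we use two classes of instances.

- $\mathcal C_2$ consists of all choices of $N$, $T$, $v$ and $x^0$ such that $T$ is as in (1), has a zero $x^*$ with $\|x^0-x^*\|\le D$, and takes only values of norm at most $M$ on $B(x^*,D+R)$.
- $\mathcal C_1$ is the subclass in which $T$ is the subdifferential of a convex function.

The letter $\nu\in\{1,2\}$ denotes the class. For a target level $J$ we put

$$\rho:=\rho_J,\qquad t:=\tau_J,\qquad \mathcal K:=\Big(\frac D\rho\Big)^{\nu}\Big(\frac Mt\Big)^2 .$$

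### 2.2 The bundle strategy and its accuracy levels

With the inner indices suppressed, iteration $k$ of (BS) [2, §3.2] runs as follows.

**Step 0.** Store $(x^k,v(x^k))$. Stop if $v(x^k)=0$. Put $j:=0$.

**Step 1.** The *sub-bundle* of level $j$ consists of the stored pairs whose point lies in $B(x^k,\rho_j)$. Let $s$ be the shortest vector in the convex hull of their answers. If $\|s\|\le\tau_j$, increase $j$ by one and repeat Step 1.

**Step 2.** For $r=\rho_0,\dots,\rho_{j+1}$ in turn, form $y:=x^k-rs/\|s\|$. Accept the first $y$ with $\langle v(y),s\rangle>\sigma\|s\|^2$.

**Step 3.** If no point is accepted, store the last pair $(y,v(y))$ and return to Step 1 with the same $j$ (*null step*). Otherwise put $y^k:=y$, $v^k:=v(y)$, and make the *serious step*

$$x^{k+1}:=x^k-\beta_kv^k,\qquad \beta_k:=\frac{\langle v^k,x^k-y^k\rangle}{\|v^k\|^2}.\tag{2}$$

Level $J$ is *passed* when the test in Step 1 holds with $j=J$, or when the method stops. All counts refer to the run before this first happens.

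Passing a level certifies approximate optimality. By [2, Corollary 2.3], the vector $s$ then belongs to the enlargement $T^{2\rho M}(\hat x)$ at some $\hat x\in B(x^k,\rho)$. The graph of $(\varepsilon,x)\mapsto T^\varepsilon(x)$ is closed and $T^0=T$ [2, Proposition 2.1]. Hence, if all levels are passed, every cluster point of the sequence of iterates at which they are first passed is a zero.

A *local variant* of (BS) is any method that takes for $s$, by an arbitrary rule, some vector of the convex hull in Step 1, and is otherwise unchanged. One example is the *two-element variant*. At each iteration and level it starts from $s=v(x^k)$, and after a null step it takes the shortest vector of the segment $[s,v(y)]$.

### 2.3 Counting null steps and serious steps

The first estimate is classical [6, 18].

**Lemma 2.1** *Let $s_i,w_i$ $(1\le i\le n)$ have norm at most $M$, with $\|s_i\|>\tau_j$ and $\langle w_i,s_i\rangle\le\sigma\|s_i\|^2$. If $\|s_{i+1}\|\le\operatorname{dist}(0,[s_i,w_i])$ for $i<n$, then*

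$$n\le \frac{4M^2}{(1-\sigma)^2\tau_j^2}.$$

**Proof.** Put $C:=(1-\sigma)^2/(4M^2)$. For $\lambda\in[0,1]$,

$$\|s_{i+1}\|^2\le\|s_i\|^2-2\lambda(1-\sigma)\|s_i\|^2+4\lambda^2M^2 .$$

The best $\lambda$ gives $\|s_{i+1}\|^2\le\|s_i\|^2(1-C\|s_i\|^2)$, so $\|s_{i+1}\|^{-2}\ge\|s_i\|^{-2}+C$. Since $\|s_1\|^{-2}\ge C$, we get $nC\le\tau_j^{-2}$. □

For subdifferentials we measure progress by an envelope of the function. This adapts the use of the Moreau envelope in [3]. We cap the slope of the kernel so that long trial steps cannot increase the envelope.

**Lemma 2.2** *On $\mathcal C_\nu$, the serious steps of any local variant satisfy*

$$\beta_k\ge\frac{\sigma\rho t}{2M^2},\qquad \sum_k\beta_k\le\frac{8\rho}{\sigma t}\Big(\frac D\rho\Big)^\nu .$$

*In particular, there are at most $16\mathcal K/\sigma^2$ of them.*

**Proof.** Put $r_k:=\|x^k-y^k\|\ge\rho/2$ and $\gamma_k:=\langle v^k,x^k-y^k\rangle\ge\sigma tr_k$. For every $z$,

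$$\|x^{k+1}-z\|^2=\|x^k-z\|^2-\beta_k\big(\gamma_k+2\langle v^k,y^k-z\rangle\big).\tag{3}$$

Taking $z=x^*$ shows that the iterates stay in $B(x^*,D)$ and that $\sum\beta_k\gamma_k\le D^2$. Thus all answers have norm at most $M$. This proves the first inequality, and the second when $\nu=2$.

Now let $T=\partial f$ and $\lambda:=\sigma t/4$. Set $\psi(u):=\lambda u^2/(2\rho)$ for $u\le\rho$, and $\psi(u):=\lambda(u-\rho/2)$ for $u\ge\rho$. Define

$$E(x):=\min_z\{f(z)+\psi(\|x-z\|)\}.$$

Let $z$ attain $E(x^k)$, and put $u:=\|x^k-z\|$ and $\chi:=\lambda/\max\{u,\rho\}$. The vector $\chi(x^k-z)$ belongs to $\partial f(z)$ and has norm at most $\lambda$. Monotonicity therefore gives $\langle v^k,y^k-z\rangle\ge\chi u^2-\lambda r_k$.

The function $\psi(\sqrt{\cdot}\,)$ is concave, with slope $\chi/2$ at $u^2$. By (3) and $\gamma_k\ge4\lambda r_k$,

$$E(x^k)-E(x^{k+1})\ge\frac{\beta_k\chi}2\,(\lambda\rho+2\chi u^2)\ge\frac{\beta_k\lambda^2}2 .$$

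Since $E\ge f(x^*)$ and $E(x^0)\le f(x^*)+\lambda D$, we obtain $\sum\beta_k\le2D/\lambda$. □

**Corollary 2.3** *On $\mathcal C_\nu$, both (BS) and its two-element variant make at most*

$$\Big(1+\frac{16\mathcal K}{\sigma^2}\Big)\frac{16M^2}{3(1-\sigma)^2t^2}$$

*null steps.*

**Proof.** Apply Lemma 2.1 to the null steps of one iteration at one level. Then sum over $j\le J$ and over the iterations. □

## 3 Building a worst-case operator

Multiplying $T$ and $\tau$ by the same positive number does not change the iterates. We may therefore take $M=3$ in the construction.

We first choose a small $\kappa>0$, depending only on $\sigma$, and then take $J$ large. Constants in $O(\cdot)$ are absolute, and $X\approx X'$ means $X=(1+O(\kappa))X'$. The symbol $o(\cdot)$ refers to $J\to\infty$ with all other parameters fixed, uniformly along the run. Set

$$b:=\tfrac32t,\quad p:=\kappa b,\quad c:=\frac{4b}\kappa,\quad \theta:=\frac p{2c},\quad \mu:=\kappa^2,\quad \beta:=\frac{\rho b}{2\mu^2},$$

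$$K:=\big\lfloor\kappa^8(D/\rho)^\nu b^{-2}\big\rfloor,\qquad W:=\lceil5\mu^2/b^2\rceil .$$

Note that $cp=4b^2$, $Wb^2=O(\kappa^4)$ and $W=o(K)$.

### 3.1 The operator

Points are triples $(\zeta,\xi,\eta)\in\mathbb R^\nu\times Y\times\mathbb R^{K+1}$, and

$$T(\zeta,\xi,\eta):=F(\zeta)\times\partial\Phi(\xi)\times\partial\Psi(\eta).$$

**First factor.** If $\nu=2$, then $F:=\omega Q$, where $Q$ is the rotation by a right angle and $\omega:=b/D$. If $\nu=1$, then $F:=\partial(b|\cdot|)$, and $F\zeta$ stands for $b\operatorname{sign}\zeta$.

**Second factor.** The space $Y$ has an orthonormal basis formed by $h$, $g_l$ and $e_{l,i}$, for odd $l$ with $1\le l\le K$ and for $1\le i\le\lceil c^{-2}\rceil$. Define

$$p_0:=\frac p2,\qquad p_l:=\begin{cases}p\,(1+\kappa l/K),& l\text{ odd},\\ p\,(1+\kappa(l+2)/K),& l\ge2\text{ even},\end{cases}$$

$$a_l:=\begin{cases}p_lh+\theta g_l,& l\text{ odd},\\ p_lh,& l\text{ even},\end{cases}\qquad w_{l,i}:=-ch-g_l+e_{l,i},$$

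$$\Phi(\xi):=\max\Big\{0,\ \max_{0\le l\le K}\langle a_l,\xi\rangle,\ \max_{l,i}\langle w_{l,i},\xi\rangle-\tfrac32\rho b\Big\}.$$

**Third factor.** Let $d_0,\dots,d_K$ be the canonical basis of $\mathbb R^{K+1}$, and put $\Psi(\eta):=\mu\max\{0,\eta_0,\dots,\eta_K\}$.

The operator $T$ is maximal monotone and everywhere defined, and $0\in T(0)$. For $\nu=1$ it is the subdifferential of a polyhedral function. For large $J$ it is bounded by $3$ on $B(0,D+R)$. We start at $x^0=(\zeta^0,0,0)$ with $\|\zeta^0\|=D$.

### 3.2 The oracle

Suppose that $\eta\le0$ and $\eta_K=0$. The *index* of $\eta$ is the least $k$ with $\eta_k=\dots=\eta_K=0$. At a point whose third component has index $k$, put

$$v(\zeta,\xi,\eta):=\begin{cases}(F\zeta,\ a_k,\ 0)&\text{if }\xi=0,\\ (F\zeta,\ 0,\ \mu d_k)&\text{if }\xi\ne0\text{ and }\Phi(\xi)=0,\\ (F\zeta,\ w,\ 0)&\text{if }\Phi(\xi)>0,\end{cases}\tag{4}$$

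where $w$ is the gradient of any piece of $\Phi$ that is active at $\xi$. These vectors belong to $T(\zeta,\xi,\eta)$. Elsewhere the selection is arbitrary.

**Remark 3.1** The three factors have separate roles.

- The first keeps the iterates nonstationary. Rotations are a familiar source of slow convergence for monotone operators; see [7].
- The third adds a new coordinate to each $v^k$, which makes the serious steps short. Revealing one coordinate per answer is the device of [16].
- The second produces the null steps. The vectors $w_{l,i}$ reduce the $h$-component of $s$ appreciably only if about $c^{-2}$ of them are averaged *and* $a_l$ is present to cancel $-g_l$. The slow growth of $p_l$ forces $l$ to be the oldest odd iterate in the sub-bundle. □

## 4 Complexity Analysis

### 4.1 The worst case of (BS)

In this subsection, "the sub-bundle" is that of level $J$. Let $q_k$ be the least $l$ with $\|x^l-x^k\|\le\rho$, and let $m_k$ be the least odd integer with $m_k\ge q_k$. We write $\zeta^l$ and $\tilde\zeta^l$ for the first components of $x^l$ and $y^l$.

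The run is called *regular* up to a given moment if the following two conditions have held until then.

**(R1)** Each serious step, made at an iteration $l$, had

$$\|y^l-x^l\|=\rho/2,\qquad v^l=(F\tilde\zeta^l,0,\mu d_l),\qquad |\beta_l/\beta-1|\le1/20 .$$

**(R2)** Each null step was made at an iteration $l$ with $q_l\ge1$. It stored a point at distance $\rho/2$ from $x^l$, with an answer of the form $(F\zeta,w_{m_l,i},0)$. No vector $w_{m,i}$ has been stored twice, and at most $c^{-2}/2$ of them have been stored for each $m$.

We first describe the geometry of a regular run.

**Lemma 4.1** *Suppose that (R1) holds for the first $k\le K$ iterations.*

*(i) We have $x^k=(\zeta^k,0,\eta^k)$ with $\eta^k=-\mu\sum_{l<k}\beta_ld_l$ and $\|\zeta^k\|\approx D$. Consequently $\|F\zeta^k\|\approx b$, and $F\zeta=F\zeta^k+o(b)$ whenever $\|\zeta-\zeta^k\|=O(\rho)$.*

*(ii) If $k-l\ge W$, then $\|\eta^k-\eta^l\|>\rho$. Each serious step has length $o(\rho)$.*

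*(iii) Among $x^0,\dots,x^k$, those in $B(x^k,\rho)$ are exactly $x^{q_k},\dots,x^k$. The sequence $(q_l)_{l\le k}$ is nondecreasing. Over the iterations with $q_l\ge1$, each value of $m_l$ occupies at most four consecutive iterations.*

**Proof.** (i) The last two components follow from (2), and $\|\zeta^k\|\le D$ follows from (3).

If $\nu=1$, the total displacement of $\zeta$ is $O(K\beta b)=O(\kappa^4D)$. If $\nu=2$, then $Q\zeta^l\perp\zeta^l$ and $\|\tilde\zeta^l-\zeta^l\|\le\rho/2$. Hence $\|\zeta^{l+1}\|\ge\|\zeta^l\|-\beta_l\omega\rho/2$, and it remains to note that

$$K\beta\omega\rho\le\kappa^4D/2 .\tag{5}$$

(ii) We have $W(0.95\,\beta\mu)^2>\rho^2$ and $\beta\mu=\rho b/(2\mu)=o(\rho)$.

(iii) Put $\Delta_l:=x^{l+1}-x^l$. In $2W$ iterations the first component moves by $O(W\beta b)=O(\rho)$. By (i), for $0<|l-l'|\le2W$,

$$\|\Delta_l\|^2\approx\beta_l^2\mu^2,\qquad \langle\Delta_l,\Delta_{l'}\rangle\approx\beta_l\beta_{l'}b^2 .$$

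All these numbers are positive, and any two of the same kind have ratio less than $2$.

Therefore $\|x^{l'}-x^l\|$ increases when the interval $[l,l']$ is enlarged, as long as its length is at most $W$. From length $W$ on, it exceeds $\rho$ by (ii). This proves the first two assertions.

Let $q=q_l\ge1$ with $l+2\le k$. By the ratio bound, adding $\Delta_l+\Delta_{l+1}$ to $x^l-x^q$ increases the squared norm more than adding $\Delta_{q-1}$ does. So

$$\|x^{l+2}-x^q\|\ge\|x^l-x^{q-1}\|>\rho ,$$

and $q_{l+2}>q_l$. Since $m_l=m$ means $q_l\in\{m-1,m\}$, the last assertion follows. □

The next lemma identifies the search direction. For $s=(s_1,s_2,0)$, put

$$Z(s):=\max_{l,i}\big(-\langle w_{l,i},s_2\rangle\big).$$

**Lemma 4.2** *Suppose that the run is regular up to some moment of iteration $k<K$, after Step 0. Let $s$ be the shortest vector in the convex hull of the answers in the sub-bundle. Then $s=(s_1,s_2,0)$, with*

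$$s_1=F\zeta^k+o(b),\qquad \|s_2\|=O(p),\qquad \langle a_l,s_2\rangle>0\ \text{ for all }l.\tag{6}$$

*Moreover, the following holds.*

*(i) If $q_k=0$, then $Z(s)=2b^2$.*

*(ii) If $q_k\ge1$, and $n$ vectors $w_{m_k,i}$ have been stored, then*

$$Z(s)\approx\frac{4b^2}{1+nc^2}.$$

*The maximum defining $Z(s)$ is attained exactly at the vectors $w_{m_k,i}$ not yet stored.*

**Proof.** All stored answers have third component zero, and hence so do all search directions. The formula for $s_1$ follows from Lemma 4.1(i).

By Lemma 4.1(ii), the sub-bundle contains an iterate $x^l$ with $l$ even. Thus $\|s\|^2\le\|F\zeta^l\|^2+p_l^2$, which gives $\|s_2\|=O(p)$.

Fix a representation of $s$ as a convex combination, and call an answer *active* if its weight is positive. Every answer $u$ in the sub-bundle satisfies

$$\langle u,s\rangle\ge\|s\|^2,\quad\text{with equality if }u\text{ is active}.\tag{7}$$

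Suppose that $q_k=0$. Then no null step has occurred. For $1\le l\le k$,

$$\langle v(x^l),v(x^0)\rangle-\|v(x^0)\|^2=(p_l-p_0)p_0+o(b^2)>0 .$$

Hence $s=v(x^0)$ and $s_2=p_0h$. This proves (6) and (i).

From now on $q:=q_k\ge1$ and $m:=m_k$. Put $\pi:=\langle s_2,h\rangle$ and, for odd $l$, $G_l:=\langle s_2,g_l\rangle$. Let $\alpha_{l,i}=\langle s_2,e_{l,i}\rangle$ be the weight of the answer containing $w_{l,i}$, taken as zero if that answer is absent. Put $A:=\sum_{l,i}\alpha_{l,i}$.

Lemma 4.1 and (R2) give three facts.

- The iterate $x^m$ and all $n$ stored vectors $w_{m,i}$ are in the sub-bundle. Indeed, the latter were stored during the last four iterations.
- Every other stored $w_{l,i}$ has $l<q$. For odd $l<q$ the iterate $x^l$ is absent, so $G_l=-\sum_i\alpha_{l,i}$.
- At most $W$ values of $l$ occur among the $w_{l,i}$ in the sub-bundle. Indeed, a point queried at iteration $k'$ has third component $\eta^{k'}$.

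*(a) The numbers $G_l$ are at most $o(b^2)$.* For $q\le l\le k$, put

$$\lambda_l:=\|s\|^2-\langle F\zeta^l,s_1\rangle-p_l\pi .$$

For even $l$, (7) says that $\lambda_l\le0$. For odd $l$, it says that $\lambda_l\le\theta G_l$. In both cases equality holds if $v(x^l)$ is active.

Since $W=o(K)$, any two of the $\lambda_l$ differ by $o(b^2)$. Also, $G_l>0$ is possible only if $v(x^l)$ is active. Therefore

$$G_l>0\quad\Longrightarrow\quad q\le l\le k\ \text{ and }\ G_l=\lambda_l/\theta=o(b^2).\tag{8}$$

*(b) A lower bound on $\pi$.* For each $w_{l,i}$ in the sub-bundle, (7) reads

$$\alpha_{l,i}-G_l\ge c\pi+O(p^2),\quad\text{with equality if }\alpha_{l,i}>0.\tag{9}$$

Write $\pi_+:=\max\{\pi,0\}$. For odd $l<q$, the equality in (9) gives

$$-G_l=\sum_i\alpha_{l,i}\le c\pi_++O(p^2)=O(b^2).\tag{10}$$

For $l=m$, (8) and (9) give $\alpha_{m,i}\le c\pi_++O(p^2)$. Using $nc^2\le1/2$ and $Wb^2=O(\kappa^4)$, we obtain

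$$cA\le nc^2\pi_++O(\kappa^2p).$$

In particular $A=O(\kappa^2)$. The $h$-component of the convex combination is therefore

$$\pi=p-cA+O(\kappa p).\tag{11}$$

These two relations imply

$$\pi\ge\frac p{1+nc^2}-O(\kappa p)\ge\big(\tfrac23-O(\kappa)\big)p.\tag{12}$$

By (11) and $\theta c=p/2$, they also imply

$$A\le\big(\tfrac23+O(\kappa)\big)\theta<\theta(1-A).\tag{13}$$

*(c) The largest $G_l$ is $G_m$.* We claim that

$$\langle F\zeta^{l+1}-F\zeta^l,s_1\rangle=O(\kappa^4b^2/K)\qquad(q\le l<k).\tag{14}$$

If $\nu=1$, the left side is zero. If $\nu=2$, then $s_1=F\hat\zeta$ for some $\hat\zeta\in B(\zeta^k,\rho)$, and $F\zeta^{l+1}-F\zeta^l=\beta_l\omega^2\tilde\zeta^l$. Since $\hat\zeta\perp s_1$, the left side equals

$$\beta_l\omega^2\langle\tilde\zeta^l-\hat\zeta,s_1\rangle=O(\beta\omega^2\rho b),$$

and (5) gives (14).

Let $q\le l\le k$ with $l\ne m$. Then $l\ge m-1$ and $l\ge1$, so the definition of $p_l$ gives $p_l-p_m\ge\kappa p|l-m|/K$. By (12) and (14),

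$$\lambda_m-\lambda_l\ge\frac{|l-m|\,b^2}K\Big(\frac{\kappa^3}2-O(\kappa^4)\Big)>0 .$$

Next we show that $\lambda_m>0$. If the answer at some even iterate $x^l$ is active, then $\lambda_m>\lambda_l=0$. Otherwise $\sum_lG_l=\theta(1-A)-A$, which is positive by (13). Then (8) gives some $\lambda_l>0$, and $\lambda_m\ge\lambda_l$.

Hence $G_m\ge\lambda_m/\theta>0$. By (8), $G_m=o(b^2)$ and $G_m>G_l$ for every other odd $l$.

*(d) Conclusion.* By (9) and (12), each stored $w_{m,i}$ has $\alpha_{m,i}\ge c\pi-O(p^2)>0$. Thus $cA\ge nc^2\pi-O(\kappa^2p)$. Together with (11) and (12), this yields $\pi\approx p/(1+nc^2)$.

Now

$$-\langle w_{l,i},s_2\rangle=c\pi+G_l-\alpha_{l,i}.$$

This is largest exactly when $l=m$ and $w_{m,i}$ has not been stored. Such an $i$ exists because $n\le c^{-2}/2$. So $Z(s)=c\pi+G_m$, which proves (ii).

Finally, $G_l\ge0$ for odd $l\ge m$, and (10) gives $\theta G_l\ge-p\pi/2-O(\kappa^2p^2)$ for odd $l<m$. Hence $\langle a_l,s_2\rangle>0$ for all $l$, which completes (6). □

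We now determine the outcome of the line search.

**Lemma 4.3** *Let $x^k=(\zeta^k,0,\eta^k)$, where $\|\zeta^k\|\approx D$ and $\eta^k$ has index $k$. Let $s=(s_1,s_2,0)$ satisfy (6) and $Z(s)\ge2b^2$. Then $t<\|s\|\le2t$, and Step 2 rejects every $r\ge\rho$. At $r=\rho/2$ there are two cases.*

*(i) If $Z(s)>3b\|s\|$, the point is rejected. Its answer has the form $(F\zeta,w_{l,i},0)$, where $w_{l,i}$ attains $Z(s)$.*

*(ii) Otherwise the point is accepted. Its answer has the form $(F\zeta,0,\mu d_k)$, and the stepsize in (2) satisfies $\beta_k\approx\beta$.*

**Proof.** By (6), $\|s\|\approx b=3t/2$. The trial point $y=(\zeta,\xi,\eta^k)$ has $\xi=-rs_2/\|s\|\ne0$, and all the numbers $\langle a_l,\xi\rangle$ are negative. So

$$\Phi(\xi)=\max\big\{0,\ rZ(s)/\|s\|-\tfrac32\rho b\big\}.$$

This is positive for every $r\ge\rho$. For $r=\rho/2$ it is positive exactly in case (i).

When $\Phi(\xi)>0$, formula (4) and the monotonicity of $F$ give

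$$\langle v(y),s\rangle\le\langle F\zeta^k,s_1\rangle-Z(s)<0,$$

so $y$ is rejected.

In case (ii), $\langle v(y),s\rangle=\langle F\zeta,s_1\rangle\approx b^2\approx\|s\|^2$. Thus $y$ is accepted if $\kappa$ is small in terms of $1-\sigma$. Since $\|v(y)\|\approx\mu$, we get $\beta_k\approx\rho b/(2\mu^2)=\beta$. □

**Proposition 4.4** *On the instance of Section 3, (BS) completes $K$ iterations without passing level $J$. During them it makes at least $(K-W)/(16c^2)$ null steps, each with $J+2$ oracle calls.*

**Proof.** We show by induction on the executions of Step 2 that the run stays regular.

Assume that it is regular so far, and let $s$ be as in Lemma 4.2. By Lemma 4.3, $t<\|s\|\le2t$. The sub-bundles of levels $j<J$ contain that of level $J$, and $\tau_j\ge2t$. So Step 1 passes all these levels and ends at $j=J$ with direction $s$.

If $q_k=0$, case (ii) of Lemma 4.3 occurs. Let $q_k\ge1$. Since $3b\|s\|\approx3b^2$, Lemma 4.2(ii) shows that

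- a null step can occur only if $nc^2<2/5$;
- a serious step can occur only if $nc^2>1/4$.

A null step stores a new $w_{m_k,i}$, and $(n+1)c^2\le1/2$ for large $J$. So (R2) is preserved. A serious step satisfies (R1) by Lemma 4.3(ii). Each iteration ends, because $n$ cannot grow indefinitely.

The iterations $W\le k<K$ have $q_k\ge1$. By Lemma 4.1(iii) they involve at least $(K-W)/4$ distinct values of $m_k$. For each such value, more than $1/(4c^2)$ vectors $w_{m_k,i}$ have been stored, each by its own null step. □

Our main result follows.

**Theorem 4.5** *Fix $R,\tau,M,D>0$, $\sigma\in(0,1)$ and $\nu\in\{1,2\}$. For all sufficiently large $J$, the worst-case numbers over $\mathcal C_\nu$ of serious steps, null steps and oracle calls that (BS) makes before passing level $J$ are respectively*

$$\Big(\frac D\rho\Big)^\nu\Big(\frac Mt\Big)^2,\qquad \Big(\frac D\rho\Big)^\nu\Big(\frac Mt\Big)^4,\qquad J\Big(\frac D\rho\Big)^\nu\Big(\frac Mt\Big)^4,$$

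*up to positive factors depending only on $\sigma$.*

*One instance, whose dimension is of the order of the second quantity, attains all three lower bounds. During the iterations that give these bounds,*

$$\operatorname{dist}(x^k,\mathcal S)\ge D/2,\qquad \operatorname{dist}\big(0,\operatorname{conv}T(B(x^k,\rho))\big)>t .$$

**Proof.** The upper bounds follow from Lemma 2.2 and Corollary 2.3, because each line search costs at most $J+2$ calls. The lower bounds follow from Proposition 4.4 and the definitions of $K$, $W$ and $c$. The last two inequalities follow from Lemma 4.1(i), by looking at first components. □

The last inequalities show that the delay is not an artefact of the test, since the iterates really are nonstationary at this accuracy.

### 4.2 How far the strategy can be improved

The order of the serious steps does not depend on the management of the bundle.

**Proposition 4.6** *For large $J$, there is an instance in $\mathcal C_\nu$ on which every local variant makes at least $K$ serious steps before passing level $J$. Hence, for every local variant, the worst-case number of serious steps has order $\mathcal K$.*

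**Proof.** Replace $a_k$ by $a_0$ in the first line of (4). Suppose that the first $k<K$ iterations satisfied (R1) and had no null step.

Every stored answer then has the form $(F\zeta^l,a_0,0)$ and has norm at most $2t$. So all levels $j<J$ are passed. At level $J$, every convex combination satisfies (6) and $Z(s)=2b^2$, by Lemma 4.1(i). Lemma 4.3 now gives a serious step satisfying (R1). □

**Remark 4.7** If the oracle may depend on the past of the run, dimension $\nu+2\le4$ suffices in Proposition 4.6. Take $\xi,\eta\in\mathbb R$, with

$$\Phi(\xi)=\max\{0,\ p_0\xi,\ -c\xi-\tfrac32\rho b\},\qquad \Psi(\eta)=2\mu\operatorname{dist}(\eta,[-\beta\mu,0]).$$

At an accepted point, $\eta$ is an endpoint of this interval. By continuity, the oracle can choose a third component of modulus $\approx\mu$ for which (2) lands on the other endpoint. At the other queried points it returns third component zero. The estimates for $\zeta^k$ and for the line search are unchanged. □

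The null steps, in contrast, can be reduced by forgetting. For each level $j$, split the iterations greedily into consecutive *blocks*, so that the polygonal path through the iterates of a block has length at most $\rho_j/2$.

Let (LS) be the variant whose sub-bundle of level $j$ contains only the pair at the first iterate of the current block, together with the pairs stored by null steps of level $j$ in that block. All these points lie in $B(x^k,\rho_j)$. So (LS) is a local variant, and it uses subsets of the sub-bundles prescribed by (BS).

**Proposition 4.8** *On $\mathcal C_\nu$, (LS) makes at most*

$$\Big(1+\frac{16M}{\sigma t}\Big(\frac D\rho\Big)^\nu\Big)\frac{16M^2}{3(1-\sigma)^2t^2}$$

*null steps before passing level $J$. Its iterates either end at a zero or converge to one. Both statements remain true if, within each block and level, the new direction is merely the shortest vector of $[s,v(y)]$.*

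**Proof.** The path has length at most $M\sum\beta_k$. So each level $j\le J$ has at most $1+(2M/\rho)\sum\beta_k$ blocks. Lemma 2.1 applies to all the null steps of one level in one block, for either form of the update. Sum over $j$ and use Lemma 2.2.

Every level is therefore passed. By §2.2 and the Fejér inequality (3), the iterates end at a zero or converge to one. □

To save a second power we also change the projection. We use Haugazeau's projection onto two halfspaces [8, 17], restarted as in restricted-memory level methods [1]. The resulting *anchored strategy* (AS) keeps only three vectors $x,\bar x,s$ between steps. It starts with $x=x^0$ and $j=0$.

**Step 0.** Begin a *cycle*: put $\bar x:=x$ and $s:=v(x)$.

**Step 1.** If $\|s\|\le\tau_j$, level $j$ is passed: increase $j$ by one and go to Step 0.

**Step 2.** Run the line search of (BS) from $x$.

**Step 3.** After a null step, replace $s$ by the shortest vector of $[s,v(y)]$ and go to Step 1. After a serious step, replace $x$ by the projection $x^+$ of $\bar x$ onto $H_{y,v(y)}\cap H_{x,\bar x-x}$. Then go to Step 0 if $\|x^+-\bar x\|>\rho_j/4$, and to Step 1 otherwise.

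In Step 1, $s$ is a convex combination of answers at points of $B(\bar x,3\rho_j/4)\subseteq B(x,\rho_j)$. So passing a level gives the same certificate as in (BS).

**Theorem 4.9** *On $\mathcal C_2$, the iterates of (AS) converge to a zero. For large $J$, the worst-case total number of serious and null steps before level $J$ is passed equals $(D/\rho)^2(M/t)^2$, up to positive factors depending only on $\sigma$.*

**Proof.** By induction, $x$ is the projection of $\bar x$ onto a closed convex set containing $\mathcal S$. Hence $\mathcal S\subseteq H_{x,\bar x-x}$, and

$$\|x-z\|^2\le\|\bar x-z\|^2-\|x-\bar x\|^2\qquad(z\in\mathcal S).\tag{15}$$

So the squared displacements of all cycles sum to at most $D^2$.

*Upper bound.* Level $j$ has at most $1+16D^2/\rho_j^2$ cycles, and Lemma 2.1 bounds the null steps in each. Summing over $j\le J$ gives the stated order.

For a serious step, $x^+\in H_{x,\bar x-x}$ gives

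$$\|x^+-\bar x\|^2\ge\|x-\bar x\|^2+\|x^+-x\|^2,$$

and $x^+\in H_{y,v(y)}$ gives $\|x^+-x\|\ge\sigma\rho t/(2M)$. There are therefore at most $4\mathcal K/\sigma^2$ serious steps.

*Convergence.* Every level is passed, at a point that becomes an anchor $\bar x$. By §2.2 the anchors have a cluster point in $\mathcal S$. By (15), all iterates converge to it.

*Lower bound.* Use the instance of Proposition 4.6 with $\nu=2$. The levels below $J$ are passed at $x^0$. Suppose that after $k<K$ serious steps $x=(\zeta,0,\eta)$, where $\eta$ has index $k$ and $(1-\kappa^2)D\le\|\zeta\|\le D$, and that no null step has occurred.

Lemma 4.3 applies to $s=v(\bar x)$ and gives a serious step with $v^k=(F\tilde\zeta^k,0,\mu d_k)$. The vector $\bar x-x^+$ is a nonnegative combination of $v^k$ and $\bar x-x$. The coefficient of $v^k$ is positive, since otherwise $x^+=x$. Hence

$$x^+=\bar x-\sum_i\lambda_iv^i,\qquad\lambda_i\ge0,$$

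where $i$ runs over the serious steps of the cycle, and $\eta^+$ has index $k+1$.

Each $\tilde\zeta^i$ lies within $\rho$ of the first component $\bar\zeta$ of $\bar x$. As in Lemma 4.1, $\|\zeta^+\|\ge\|\bar\zeta\|-\omega\rho\sum_i\lambda_i$. Add these inequalities over the cycles. The coefficients total $\|\eta^+\|_1/\mu\le\sqrt K\,D/\mu$, by (15) and Cauchy–Schwarz. Thus

$$D\ge\|\zeta^+\|\ge D-b\rho\sqrt K/\mu\ge(1-\kappa^2)D .$$

The induction therefore continues for $K$ serious steps. □

## 5 Conclusions and Perspectives

Theorem 4.5 gives the best dimension-free rate, measured by the method's own test, that can accompany the convergence theorem of [2]. Three questions remain.

1. Among local variants on $\mathcal C_2$, the best exponent of $1/\delta$ for the total number of steps lies between $4$ and $5$, by Propositions 4.6 and 4.8. We have not determined it.
2. The lower bound on null steps uses a dimension that grows with $1/\delta$. It says nothing about null steps in a fixed dimension.
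3. The oracle (4) uses its freedom of choice at points where $T$ is multivalued. We have not treated the subclass of single-valued operators.

We end with the comparison between rich and economic bundles raised in [2]. Konnov's method [9] is not itself analysed here, but the two kinds of bundle can be compared inside (BS). By Corollary 2.3 and Theorem 4.5, keeping every nearby stored answer gives no gain in worst-case order over keeping two vectors and restarting at each iteration. By Proposition 4.8, carrying one aggregated vector per level across serious steps does strictly better than (BS). An aggregate retains the cancellations already achieved, whereas the sub-bundle of (BS) can lose them all when a single old answer leaves the ball.
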